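\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\amin}{\underline{a}}

\title{On the Optimality of the Metropolized Algorithm with Optimization Step (MAO): A Threshold at Quartic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MAO algorithm of Khribch, Deligiannidis and Paulin samples thin tailed distributions by replacing the gradient in the Langevin proposal with a pull towards the mode. We ask whether any other drift does better. The targets are strongly log-concave on $\R^d$, with Hessians growing at most like $|x|^{\alpha-2}$. For $2\le\alpha<4$ we prove that MAO has spectral gap at least of order $d^{-2/(4-\alpha)}$, even if the mode is known only up to an error $d^{1/(4-\alpha)}$. We then construct a target on which no Metropolis--Hastings chain with proposal $\mathcal N(T(x),2hI_d)$ improves on this by more than logarithmic factors, although the map $T$ and the step size $h$ may be chosen with full knowledge of the target. For $\alpha\ge4$ the best worst-case gap collapses to $d^{-\Theta(d)}$. For $\alpha>3$ every bounded drift can have gap zero. So for $3<\alpha<4$, MAO is optimal up to logarithms while MALA, its truncated and tamed versions, and the Metropolized random walk all fail.
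\end{abstract}

\section{Introduction}
Many Markov chain Monte Carlo methods move the current state by a deterministic drift, add Gaussian noise, and apply a Metropolis--Hastings correction. The usual drift is a gradient step, which gives the Metropolis-adjusted Langevin algorithm (MALA). When the tails of the target are thinner than Gaussian, this step overshoots and MALA is not geometrically ergodic~\cite{RTa}. Several remedies keep the noise and change the drift: it can be removed, as in the Metropolized random walk (RWM), truncated~\cite{RTa}, tamed~\cite{BDMS}, or replaced by a proximal step~\cite{Pereyra}.

Khribch, Deligiannidis and Paulin~\cite{KDP} proposed to locate the mode once, by optimization, and then to drift linearly towards it. Their algorithm, MAO, compresses everything that the proposal knows about the target into a single point. This suggests the question that we study: \emph{how much is lost by this compression, compared with the best possible drift?} We show that, for the worst-case spectral gap over the class of targets introduced in~\cite{KDP}, at most logarithmic factors are lost whenever any drift has a polynomial gap.

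\subsection{Problem set up and related work}
The target $\Pi$ has density $\pi\propto e^{-f}$ on $\R^d$, where $f$ is strongly convex and $\|\nabla^2f(x)\|\le K(1+|x|^{\alpha-2})$. The case $\alpha=2$ is the usual well-conditioned one. There RWM has a gap of order $1/d$~\cite{ALPW}, and MALA cannot do better in the worst case, up to a logarithm~\cite{LST}.

For steeper potentials, the closest positive result is due to Power~\cite{Power}, who bounds the acceptance probability of RWM when the Hessian is controlled by a concave function of the gradient norm. On our class $\|\nabla^2f\|\lesssim1+|\nabla f|^{\alpha-2}$, so Sections 3.3 and 3.4 of~\cite{Power} give RWM a gap of order at least $d^{-2/(4-\alpha)}$ for $\alpha\le3$. It has long been known that RWM can fail to be geometrically ergodic on some light tailed targets~\cite{JH}.

For an arbitrary drift, Brown and Jones~\cite[Proposition 5]{BJ} observed that the acceptance probability at $x$ is at most the maximum of the proposal density divided by $\pi(x)$. This is informative where $\pi$ is large. The obstructions that we need lie far in the tails, where $\pi$ is tiny.

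\subsection{On mixing times and spectral gaps}
The mixing time bound stated in~\cite{KDP} for this class is of order $d^{\alpha-1}$. It is based on an analysis inside a ball of high probability, and its step size decreases as the start gets colder or the accuracy gets higher. It therefore gives no spectral gap for any fixed kernel. Yet MAO was designed for its behaviour outside such a ball, where MALA gets stuck. We use the spectral gap because it takes every state into account. It controls convergence from all warm starts and to all accuracies with one step size, as well as the worst-case asymptotic variance of ergodic averages.

\subsection{Contributions of this work}
We determine the worst-case gap of MAO, and of the best possible drift, for every $\alpha$. Table~\ref{tab} summarizes the outcome. The main result is Theorem~\ref{thm:all}, the bound that holds for all drifts. It rests on a general inequality (Lemma~\ref{lem:tilt}): if some drift keeps the acceptance probability high everywhere, then no exponential tilt of $\Pi$ of size about $h^{-1/2}$ can have much structure below the scale $\sqrt h$.

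\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $2<\alpha\le3$ & $3<\alpha<4$ & $\alpha\ge4$\\
\midrule
MALA & $0$ & $0$ & $0$\\
RWM, or the best bounded drift & $d^{-2/(4-\alpha)}$ & $0$ & $0$\\
MAO & $d^{-2/(4-\alpha)}$ & $d^{-2/(4-\alpha)}$ & $d^{-\Theta(d)}$\\
Best drift, given the target & $d^{-2/(4-\alpha)}$ & $d^{-2/(4-\alpha)}$ & $d^{-\Theta(d)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case spectral gap at the best step size, up to logarithmic factors. The first row is from~\cite{RTa}, and the lower bound on the gap of RWM for $\alpha\le3$ follows from~\cite{Power}. The rest is proved here.}
\label{tab}
\end{table}

\section{Background}
\subsection{Terminology and assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\xi$ for a standard Gaussian vector.

\paragraph{Thin tailed potentials.}
Fix $\alpha\ge2$, $m>1$ and $K\ge2m$. Let $\mathcal E_d=\mathcal E_d(\alpha,m,K)$ be the set of $C^2$ functions $f:\R^d\to\R$ such that
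\[
f(0)=0,\qquad\nabla f(0)=0,\qquad mI_d\preceq\nabla^2f(x)\preceq K(1+|x|^{\alpha-2})I_d\quad\text{for all }x.
\]
This is the class $\mathcal E(\alpha,m)$ of~\cite{KDP} with its growth constant made explicit. The conditions $m>1$ and $K\ge2m$ are normalizations, achieved by rescaling space and enlarging $K$. The positive constants $c$, $C$ and $d_0$ depend only on $(\alpha,m,K)$, and $c,C$ may change from line to line.

\subsection{Metropolized algorithms with a general drift}
Let $T:\R^d\to\R^d$ be measurable, let $h>0$, and let $\varphi_h$ be the density of $\mathcal N(0,2hI_d)$. Note that $\varphi_h\le h^{-d/2}$. The proposal $Q(x,\cdot)$ has density $q(x,z)=\varphi_h(z-T(x))$, and the accepted moves form the kernel
\[
M(x,dz)=q(x,z)A(x,z)\,dz,\qquad A(x,z)=\min\Big\{1,\frac{\pi(z)q(z,x)}{\pi(x)q(x,z)}\Big\}.
\]
The acceptance probability at $x$ is $a(x)=M(x,\R^d)$, and $\amin$ denotes its essential infimum. The Metropolis--Hastings kernel is $P_{T,h}(x,\cdot)=M(x,\cdot)+(1-a(x))\delta_x$. The measure $\Pi(dx)M(x,dz)$ is symmetric, so both of its marginals equal $a\,\Pi$.

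RWM has $T(x)=x$ and MALA has $T(x)=x-h\nabla f(x)$. We call the drift \emph{bounded} if $\sup_x|T(x)-x|<\infty$, as it is for RWM and for truncated and tamed MALA.

\paragraph{Spectral gap.}
For a $\Pi$-reversible kernel $P$, let
\[
\Gap(P)=\inf_g\frac{\mathcal D(g)}{\Var_\Pi(g)},\qquad
\mathcal D(g)=\frac12\iint(g(x)-g(z))^2\,\Pi(dx)P(x,dz),
\]
where $g$ ranges over nonconstant elements of $L^2(\Pi)$. If $d\mu_0/d\Pi\le\beta$, the lazy chain started from $\mu_0$ is within $\epsilon$ of $\Pi$ in $\mathcal L_2$ distance after $\lceil2\Gap(P)^{-1}\log(\sqrt\beta/\epsilon)\rceil$ steps. Taking for $g$ the indicators of sets of vanishing mass on which $a$ is close to $\amin$ gives the classical bound (compare~\cite{RTb})
\begin{equation}\label{eq:hold}
\Gap(P_{T,h})\le\amin.
\end{equation}

\section{MAO Algorithm}
Let $\tilde x$ be the output of the optimization step. Since the mode is $0$, the optimization error is $|\tilde x|$. For $0<h\le1$, MAO is the kernel $P^{\rm MAO}_{\tilde x,h}=P_{T,h}$ with
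\[
T(x)=x-h(x-\tilde x).
\]
This is a preconditioned Crank--Nicolson proposal~\cite{CRSW} centred at $\tilde x$. Expanding the squares in $q(z,x)/q(x,z)$ gives
\begin{equation}\label{eq:Psi}
A(x,z)=\min\{1,e^{\Psi(x)-\Psi(z)}\},\qquad
\Psi(x)=\Psi_0(x)+\kappa\langle x,\tilde x\rangle,\qquad
\Psi_0(x)=f(x)-\frac\kappa2|x|^2,
\end{equation}
where $\kappa=1-h/2\in[\frac12,1)$. The function $\Psi_0$ is convex, vanishes at $0$, and satisfies $\Psi_0(x)\ge\frac{m-1}2|x|^2$.

\section{Main Results}
\subsection{Spectral gap bounds for MAO}
\begin{thm}\label{thm:mao}
Let $d\ge2$ and $f\in\mathcal E_d$.
\begin{enumerate}
\item[(a)] If $2\le\alpha<4$, $0<h\le d^{-2/(4-\alpha)}$ and $|\tilde x|\le h^{-1/2}$, then MAO has $a(x)\ge c$ for every $x\in\R^d$, and
\[\Gap(P^{\rm MAO}_{\tilde x,h})\ge ch.\]
\item[(b)] For every $\alpha\ge2$, $\Gap(P^{\rm MAO}_{0,1})\ge c^d\,d^{-(1/2-1/\alpha)d}$.
\end{enumerate}
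\end{thm}

Thus for $\alpha<4$, a single step size makes lazy MAO mix in $\mathcal O(d^{2/(4-\alpha)}\log(\beta/\epsilon))$ steps for all $\beta\ge1$ and $\epsilon\le1/2$. The exponent has a simple informal explanation. At distance $R$ from the mode, the drift lowers the potential by about $hR^2$ or more, while the curvature term produced by the noise can raise it by $hdR^{\alpha-2}$. If $\alpha<4$, the drift wins beyond $R=d^{1/(4-\alpha)}$, and $h=R^{-2}$ keeps the loss bounded up to that radius. If $\alpha\ge4$, there is no such radius.

\subsection{Bounds for all drifts}
One might hope to do better with a stronger drift, or with one adapted to the local shape of $f$. The next theorem rules this out.

\begin{thm}\label{thm:all}
For every $d\ge d_0$ there is $f\in\mathcal E_d$ such that the following holds for every $h>0$ and every measurable $T:\R^d\to\R^d$.
\begin{enumerate}
\item[(a)] If $2\le\alpha<4$, then
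$\displaystyle\Gap(P_{T,h})\le C\log d\,\Big(\frac{\log^6d}{d}\Big)^{2/(4-\alpha)}$.
\item[(b)] If $\alpha\ge4$, then $\Gap(P_{T,h})\le C^d\,d^{-d/16}$.
\end{enumerate}
\end{thm}

The target is chosen before $T$ and $h$, and no regularity or computability is required of $T$. Theorems~\ref{thm:mao} and~\ref{thm:all} together give
\[
\inf_{f\in\mathcal E_d}\ \sup_{T,h}\ \Gap(P_{T,h})=
\begin{cases}\tilde\Theta\big(d^{-2/(4-\alpha)}\big),&2\le\alpha<4,\\[2pt]
e^{-\Theta(d\log d)},&\alpha\ge4,\end{cases}
\]
where $\tilde\Theta$ hides powers of $\log d$. MAO attains both rates.

For $\alpha\le3$, RWM attains the optimal rate too, by~\cite{Power}. This range cannot be extended.

\begin{thm}\label{thm:bounded}
Let $\alpha>3$ and $d\ge2$. There is $f\in\mathcal E_d$ such that $\Gap(P_{T,h})=0$ for every $h>0$ and every bounded drift.
\end{thm}

\subsection{Controlling the optimization error}
At $h=d^{-2/(4-\alpha)}$, Theorem~\ref{thm:mao} tolerates an error of $d^{1/(4-\alpha)}\ge\sqrt d$ in the mode. Since $\E_\Pi|x|^2\le d/m$, even a typical sample from $\Pi$ is accurate enough. The scale $h^{-1/2}$ is sharp for every target in the class.

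\begin{prop}\label{prop:error}
For all $f\in\mathcal E_d$, $0<h\le1$ and $\tilde x\in\R^d$, we have $\Gap(P^{\rm MAO}_{\tilde x,h})\le e^{-h|\tilde x|^2/4}$.
\end{prop}

In particular, an error of order $1/h$, which is the scale appearing in~\cite[Theorem 3]{KDP}, would make the gap exponentially small in $1/h$.

\section{Proofs}
Section~\ref{sec:mao} treats MAO. Section~\ref{sec:general} proves two inequalities valid for every drift. The remaining sections construct the hard targets.

\subsection{Proofs of Theorem~\ref{thm:mao} and Proposition~\ref{prop:error}}\label{sec:mao}
We use the following standard conductance bound. It is Lemma 5 and Corollary 16 of~\cite{ALPW}, combined with the isoperimetric inequality of~\cite{BL}.

\begin{lem}\label{lem:cond}
Let $\Pi$ be $m$-strongly log-concave and let $P$ be $\Pi$-reversible. If $\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\varepsilon$ whenever $|x-x'|\le\Delta$, then $\Gap(P)$ is at least a universal constant times $\varepsilon^2\min\{1,m\Delta^2\}$.
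\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:mao}(a)]
Note that $h\le1/d\le1/2$. We separate the drift from the noise by writing the proposal as a midpoint:
\[
z=\tfrac12(1-2h)x+\tfrac12(x+w),\qquad w=2h\tilde x+2\sqrt{2h}\,\xi.
\]
Put $s=\sqrt h\,|x|$. Convexity gives $\Psi_0((1-2h)x)\le(1-2h)\Psi_0(x)$, so
\begin{equation}\label{eq:drift}
\Psi((1-2h)x)-\Psi(x)\le-(m-1)h|x|^2+2h|x||\tilde x|\le-(m-1)s^2+2s.
\end{equation}
Since $|\tilde x|\le h^{-1/2}$, the event $\langle\nabla\Psi(x),w\rangle\le0$ has probability at least $\mathbb P(\xi_1\le-1/\sqrt2)>0.23$. The event $|\xi|^2\le10d$ has probability at least $0.9$. Hence both occur with probability at least $1/8$. When they do, $|w|\le11\sqrt{hd}\le11$, and Taylor's formula with $\nabla^2\Psi\preceq\nabla^2f$ gives
\begin{equation}\label{eq:noise}
\Psi(x+w)-\Psi(x)\le Chd\,(1+|x|^{\alpha-2})\le C(1+s^{\alpha-2}).
\end{equation}
The last step uses $hd|x|^{\alpha-2}=dh^{(4-\alpha)/2}s^{\alpha-2}\le s^{\alpha-2}$. By convexity of $\Psi$, the quantity $2(\Psi(z)-\Psi(x))$ is at most the sum of the right sides of \eqref{eq:drift} and \eqref{eq:noise}. This sum is bounded above uniformly in $s\ge0$, because $\alpha-2<2$. Therefore $a(x)\ge a_0$ for all $x$, with $a_0=a_0(\alpha,m,K)>0$.

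We conclude with the overlap argument of~\cite{ALPW}. Let $|x-x'|\le a_0\sqrt h$, and label the points so that $\Psi(x)\le\Psi(x')$. Then $A(x,\cdot)\le A(x',\cdot)$. Pinsker's inequality gives $\|Q(x,\cdot)-Q(x',\cdot)\|_{\rm TV}\le|x-x'|/\sqrt{8h}\le a_0/2$. The two transition laws thus have a common part of mass at least
\[
\int\min\{q(x,z),q(x',z)\}A(x,z)\,dz\ge a(x)-a_0/2\ge a_0/2.
\]
Lemma~\ref{lem:cond} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mao}(b)]
Here MAO is an independence sampler with proposal density $\varphi_1$, and we use the minorization of~\cite{MT}. Let $Z=\int e^{-f}$. Since $f(x)\ge|x|^2/4$, we have $\varphi_1/\pi\ge\varphi_1(0)Z$ everywhere. Hence
\[
q(x,z)A(x,z)=\pi(z)\min\Big\{\frac{\varphi_1(z)}{\pi(z)},\frac{\varphi_1(x)}{\pi(x)}\Big\}\ge\varphi_1(0)Z\,\pi(z),
\]
and the gap is at least $\varphi_1(0)Z\ge c^dZ$. On the centred ball of radius $d^{1/\alpha}$ we have $f\le Cd$, and this ball has volume at least $(cd^{1/\alpha-1/2})^d$. The bound follows.
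\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
From $x=0$ the proposal is $z=h\tilde x+\sqrt{2h}\,\xi$. By \eqref{eq:Psi}, $\Psi(z)-\Psi(0)\ge\kappa u$, where $u=\langle z,\tilde x\rangle\sim\mathcal N(h|\tilde x|^2,2h|\tilde x|^2)$. Since $\kappa\ge1/2$,
\[
a(0)\le\E\min\{1,e^{-\kappa u}\}\le\E e^{-u/2}=e^{-h|\tilde x|^2/4}.
\]
The function $a$ is continuous by dominated convergence, so $\amin\le a(0)$. Now use \eqref{eq:hold}.
\end{proof}

\subsection{Two inequalities valid for every drift}\label{sec:general}
For $\theta\in\R^d$ let $\Pi_\theta$ be the probability measure proportional to $e^{\langle\theta,x\rangle}\Pi(dx)$. It is well defined by strong convexity.

\begin{lem}\label{lem:tilt}
For all $T$, $h$, $\theta$ and every bounded measurable $G\ge0$,
\[
\amin^3\,\Pi_\theta(G)\le e^{2h|\theta|^2}\sup_{z\in\R^d}\E\,G(z+\sqrt{2h}\,\xi).
\]
\end{lem}
\begin{proof}
Let $W(x)=e^{\langle\theta,x\rangle}$. By the Cauchy--Schwarz inequality and $M\le Q$,
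\[
a(x)^2\le MW(x)\cdot Q(1/W)(x)=MW(x)\,\frac{e^{h|\theta|^2}}{W(T(x))}.
\]
Multiply by $W(T(x))$ and integrate against $\Pi$. As $\Pi(MW)=\Pi(aW)\le\Pi(W)$, we obtain
\begin{equation}\label{eq:mgf}
\amin^2\,\Pi(W\circ T)\le e^{h|\theta|^2}\,\Pi(W).
\end{equation}
Next, completing the square gives
\[
Q(WG)(x)=e^{h|\theta|^2}\,W(T(x))\,\E\,G\big(T(x)+2h\theta+\sqrt{2h}\,\xi\big).
\]
Using the symmetry of $\Pi(dx)M(x,dz)$ once more,
\[
\amin\,\Pi(WG)\le\Pi(aWG)=\Pi(M(WG))\le e^{h|\theta|^2}\,\Pi(W\circ T)\,\sup_z\E\,G(z+\sqrt{2h}\,\xi).
\]
Multiply by $\amin^2/\Pi(W)$ and apply \eqref{eq:mgf}.
\end{proof}

We also need a pointwise form. For a differentiable function $F$, let
\[
D_F(x,x_0)=F(x)-F(x_0)-\langle\nabla F(x_0),x-x_0\rangle
\]
be its Bregman divergence. For $\theta=\nabla f(x_0)$, the density of $\Pi_\theta$ at $x_0$ is $1/\int e^{-D_f(x,x_0)}dx$. Taking for $G$ the indicators of balls shrinking to $x_0$ gives
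\begin{equation}\label{eq:bregman}
\amin^3\le e^{2h|\nabla f(x_0)|^2}\,h^{-d/2}\int_{\R^d}e^{-D_f(x,x_0)}\,dx\qquad\text{for every }x_0\in\R^d.
\end{equation}

These bounds exclude large step sizes. The next lemma excludes small ones. For MALA such a bound is proved with a linear test function~\cite{Chewi,LST}. That does not suffice here, because a map such as $T(x)=-x$ makes long jumps however small $h$ is.

\begin{lem}\label{lem:speed}
If the first coordinate has law $\mathcal N(0,1/m)$ under $\Pi$, then $\Gap(P_{T,h})\le128mh$ for all $T$ and $h$.
\end{lem}
\begin{proof}
We may assume that the gap is positive. Then $\amin>0$, and \eqref{eq:mgf} with $\theta=\pm e_1$ shows that the first component $T_1$ of $T$ lies in $L^2(\Pi)$. Define
\[
g_+(x)=\max\{x_1,T_1(x)\},\qquad g_-(x)=\min\{x_1,T_1(x)\}.
\]
Then $(g_\pm(x)-g_\pm(z))^2\le(z_1-T_1(x))^2+(x_1-T_1(z))^2$. By symmetry the two terms have the same integral against $\Pi(dx)M(x,dz)$, and this integral is at most $2h$ because $M\le Q$. So $\mathcal D(g_\pm)\le2h$.

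Let $c_\pm=\Pi(g_\pm)$. Since $x_1$ always equals $g_+(x)$ or $g_-(x)$,
\[
\Var_\Pi(g_+)+\Var_\Pi(g_-)\ge\E_\Pi\operatorname{dist}(x_1,\{c_+,c_-\})^2.
\]
The density of $x_1$ is at most $\sqrt m/2$, so this distance exceeds $1/(4\sqrt m)$ with probability at least $1/2$. One of the two variances is therefore at least $1/(64m)$.
\end{proof}

\paragraph{Form of the hard targets.}
Call a $C^2$ function $\phi$ on a Euclidean space \emph{admissible} if it is convex, $\phi(0)=0$, $\nabla\phi(0)=0$, and $\|\nabla^2\phi(x)\|\le m(1+|x|^{\alpha-2})$. All our hard targets have the form
\begin{equation}\label{eq:form}
f(x)=\frac m2|x|^2+\phi(x)
\end{equation}
with $\phi$ admissible. They lie in $\mathcal E_d$ because $K\ge2m$. A sum of admissible functions of disjoint blocks of coordinates is admissible, and these blocks are then independent under $\Pi$ and under each $\Pi_\theta$.

\subsection{Proof of Theorem~\ref{thm:all}(a)}
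We first build a product measure whose oscillations are too fine for the noise to reproduce. Cosine perturbations were used against MALA in~\cite{Chewi,LST}, and we borrow that idea. We then place this measure far from the mode, where the class allows a large curvature, in such a way that a small tilt reaches it.

Let $\zeta(s)=1/(16\cosh^2s)$ and
\[
v_\omega(s)=\tfrac12\log\cosh s+\omega^{-2}\big(\zeta(0)-\zeta(s)\cos\omega s\big).
\]

\begin{lem}\label{lem:oned}
There are universal constants $\omega_0\ge2$ and $c_1>0$ such that the following holds for $\omega\ge\omega_0$. We have $v_\omega(0)=v_\omega'(0)=0$, $0\le v_\omega''\le1$ and $|v_\omega'|\le1$. For every $\eta\in[0,1]$, the mean of $1+\cos\omega s$ under the density proportional to $e^{-v_\omega(s)-\eta s^2/2}$ is at least $e^{c_1/\omega^2}$.
\end{lem}
\begin{proof}
We have $|\zeta'|\le2\zeta$ and $|\zeta''|\le4\zeta$. So for $\omega\ge2$, the second derivative of $\omega^{-2}\zeta(s)\cos\omega s$ is at most $4\zeta(s)=\frac14\cosh^{-2}s$ in absolute value. Hence $0\le v_\omega''\le\cosh^{-2}s$. As $v_\omega$ is even, the first claims follow.

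Let $p(s)=(\cosh s)^{-1/2}e^{-\eta s^2/2}$. The density in question is proportional to
\[
p(s)\,e^{\omega^{-2}\zeta(s)\cos\omega s}=p(s)\big(1+\omega^{-2}\zeta(s)\cos\omega s+O(\omega^{-4})\big).
\]
Uniformly in $\eta\in[0,1]$, the functions $p$ and $p\zeta$ and their first four derivatives are $O((1+|s|)^4e^{-|s|/2})$. Integration by parts gives $\int p\cos\omega s=O(\omega^{-4})$ and $\int p\zeta\cos2\omega s=O(\omega^{-4})$. The integral of $\cos\omega s$ against the displayed function is therefore $\frac12\omega^{-2}\int p\zeta+O(\omega^{-4})$. Finally, $\int p\zeta$ is bounded below and the total mass is bounded above, uniformly in $\eta$.
\end{proof}

For $n\le d$, $L\ge m$ and $\omega\ge\omega_0$, define on $\R^n$
\[
U_{L,\omega}(y)=\sum_{i=1}^nv_\omega(\sqrt L\,y_i),\qquad
\nu_{L,\omega}(dy)\propto e^{-U_{L,\omega}(y)-m|y|^2/2}\,dy,
\]
where $\nu_{L,\omega}$ is a probability measure.

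\begin{lem}\label{lem:osc}
Suppose that the marginal of $\Pi_\theta$ on some $n$ coordinates is at least $\frac12\nu_{L,\omega}$, and that $hL\omega^2\ge\log d$. Then for every $T$,
\[
\amin^3\le2e\cdot\exp\big(2h|\theta|^2-c_1n/\omega^2\big).
\]
\end{lem}
\begin{proof}
Let $G=\prod_{i=1}^n(1+\cos(\omega\sqrt L\,y_i))$, where $y$ denotes these coordinates. Lemma~\ref{lem:oned} with $\eta=m/L$ gives $\Pi_\theta(G)\ge\frac12e^{c_1n/\omega^2}$. For every $z$ we have $\E\,G(z+\sqrt{2h}\,\xi)\le(1+e^{-hL\omega^2})^n\le e$. Apply Lemma~\ref{lem:tilt}.
\end{proof}

\begin{lem}\label{lem:place}
Let $\alpha>2$, $0<\varepsilon\le1$, $L\ge\max\{m,\varepsilon^{-2}\}$ and $\omega\ge\omega_0$. Put $r=(5L)^{1/(\alpha-2)}$ and $S=\sqrt{Ln}$, and suppose that $r\le\varepsilon^2S$. Then there are an admissible function $\phi(t,y)$ on $\R\times\R^n$ and a number $0\le\vartheta\le4m\varepsilon S$ such that the probability measure with density proportional to
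\begin{equation}\label{eq:tilted}
\exp\Big(\vartheta t-\frac m2(t^2+|y|^2)-\phi(t,y)\Big)
\end{equation}
has $y$-marginal at least $\frac12\nu_{L,\omega}$.
\end{lem}
\begin{proof}
The function $U=U_{L,\omega}$ is convex, with $\|\nabla^2U\|\le L$, $|\nabla U|\le S$ and $0\le U(y)\le S|y|$. Take a $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[n,\infty)$ and $0\le\chi''\le2/n$. Set
\[
b=\varepsilon S,\qquad t_0=2r/\varepsilon,\qquad s(t,y)=U(y)+b(t-t_0),\qquad\phi=\chi\circ s.
\]
Then $\phi$ is convex. It vanishes on the centred ball of radius $r$, because there $s\le Sr+br-2Sr\le0$. Everywhere,
\[
\|\nabla^2\phi\|\le L+\frac2n(S^2+b^2)\le5L=r^{\alpha-2}.
\]
So $\phi$ is admissible.

Let $t_1=t_0+n/b$ and $\vartheta=b+mt_1$. The hypotheses give $t_1=(2r+S/L)/\varepsilon\le3\varepsilon S$, and so $\vartheta\le4m\varepsilon S$. By convexity $\chi(s)\ge\chi(n)+s-n$, with equality when $s\ge n$, and in particular when $t\ge t_1$. Therefore \eqref{eq:tilted} is bounded above by a constant multiple of
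\[
e^{-m(t-t_1)^2/2}\;e^{-U(y)-m|y|^2/2},
\]
with equality on $\{t\ge t_1\}$. After normalization, the measure \eqref{eq:tilted} thus dominates the restriction of $\mathcal N(t_1,1/m)\otimes\nu_{L,\omega}$ to $\{t\ge t_1\}$. That restriction has $y$-marginal $\frac12\nu_{L,\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
First let $2<\alpha<4$. Put
\[
\ell=\log d,\qquad n=\lfloor d/\ell^2\rfloor,\qquad\varepsilon=1/\ell,\qquad
r_*=\Big(\frac n{5\ell^4}\Big)^{1/(4-\alpha)},\qquad L_*=\frac{r_*^{\alpha-2}}5,
\]
so that $nL_*=\ell^4r_*^2$. Let $L_j=2^j\ell^2$ for $0\le j\le J$, where $J$ is the largest index with $L_J\le L_*$. For large $d$ we have $0\le J\le C\ell$. Each $L_j$ satisfies the hypotheses of Lemma~\ref{lem:place}. Indeed $L_j\ge\ell^2\ge m$, and the corresponding $r$ is at most $r_*$, so that $r^2=5L_jr^{4-\alpha}\le\varepsilon^4L_jn$.

We define $\phi$ in \eqref{eq:form} as a sum over disjoint blocks, none of which contains the first coordinate. One block, of size $n$, carries the admissible function $U_{m,\omega'}$ with $\omega'=\sqrt n/\ell$. For each $j\le J$, a block of size $n+1$ carries the function of Lemma~\ref{lem:place} with $L=L_j$ and $\omega=\sqrt n/\ell^2$. The blocks use $O(d/\ell)$ coordinates, so they fit when $d$ is large. Now fix $T$ and $h$.

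\emph{Case 1: $h\ge\ell^3/n$.} Then $hm\omega'^2\ge\ell$. Lemma~\ref{lem:osc}, applied to the first block with $\theta=0$, gives $\amin^3\le2e\cdot e^{-c_1\ell^2}$.

\emph{Case 2: $2\ell^5/(nL_*)\le h<\ell^3/n$.} There is $j\le J$ with $\ell^5\le hnL_j\le2\ell^5$. Then $hL_j\omega^2\ge\ell$. Tilt along the $t$-coordinate of block $j$ by the number $\vartheta$ of Lemma~\ref{lem:place}. We have $2h\vartheta^2\le32m^2\varepsilon^2hnL_j\le64m^2\ell^3$, so Lemma~\ref{lem:osc} gives
\[
\amin^3\le2e\cdot\exp(64m^2\ell^3-c_1\ell^4).
\]
In both of these cases, \eqref{eq:hold} makes the gap smaller than any fixed power of $1/d$ once $d$ is large.

\emph{Case 3: $h<2\ell^5/(nL_*)=2\ell/r_*^2$.} Lemma~\ref{lem:speed} gives
\[
\Gap(P_{T,h})\le256m\ell/r_*^2\le C\ell\,(\ell^6/d)^{2/(4-\alpha)}.
\]

For $\alpha=2$, keep only the first block. Case 1 is unchanged, and for $h<\ell^3/n$ Lemma~\ref{lem:speed} bounds the gap by $C\ell^5/d$.
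\end{proof}

\subsection{Convex potentials with a crease}
The two remaining results use a potential that behaves like $(t+\lambda|y|)^2/2$ near the positive $t$-axis. Its slope along the axis is that of a Gaussian potential, while its slope across the axis is $\lambda$ times larger. We round off the crease at $y=0$ just enough to respect the Hessian bound. Write $x=(t,y)\in\R\times\R^n$ and $x_R=(R,0)$.

\begin{lem}\label{lem:crease}
Let $3<\alpha\le4$. There are constants $C_0,C_1,R_0\ge1$, depending only on $\alpha$, with the following property. For $n\ge1$, $\lambda\ge1$ and $\rho=(C_0\lambda^\alpha)^{1/(\alpha-2)}$, there is a convex $C^2$ function $\phi_\lambda$ on $\R\times\R^n$ such that:
\begin{enumerate}
\item[(i)] $\phi_\lambda(x)=0$ for $|x|\le\lambda$, and $\|\nabla^2\phi_\lambda(x)\|\le|x|^{\alpha-2}$ for all $x$;
\item[(ii)] for $R\ge0$, the vector $\nabla\phi_\lambda(x_R)$ is parallel to the $t$-axis and has norm at most $C_1R$;
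\item[(iii)] for $R\ge R_0\rho$ and all $x=(t,y)$,
\[
D_{\phi_\lambda}(x,x_R)\ge\tfrac12\lambda R|y|-\tfrac12\rho^{\alpha-2}R^{3-\alpha}\,(R+|t-R|).
\]
\end{enumerate}
\end{lem}
\begin{proof}
In this proof $C$ depends only on $\alpha$. Let $k=\alpha-3\in(0,1]$. Let $\delta$ be the $C^2$ function with $\delta(t)=t^{-k}$ for $t\ge1$ and $\delta''(t)=k(k+1)t_+$ for $t\le1$. It is positive, decreasing and convex, its first two derivatives are bounded, and $1/\delta(t)\le(1+|t|)^k$.

The function $N(t,y)=(\delta(t)^2+|y|^2)^{1/2}$ is convex, because the Euclidean norm is convex and increases with a positive coordinate. The Hessian of the norm at $u\ne0$ has operator norm at most $1/|u|$, so the chain rule gives
\[
|\nabla N|\le C,\qquad\|\nabla^2N\|\le\frac{\max\{1,\delta'^2\}}{\delta}+\delta''\le C(1+|t|)^k.
\]
Put $B=2+\delta(-1)$ and $s=t+N-B$. Then $s\le0$ on the unit ball, and $s(x)\le C|x|$ everywhere. Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi''(u)=\min\{1,u_+\}$. Thus $\chi'(u)\le u_+$, and $\chi'(u)=u-\frac12$ for $u\ge1$. The function $\psi=\chi\circ s$ is convex and $C^2$, and vanishes on the unit ball. Consequently, for suitable $C_0,C_1\ge1$,
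\[
|\nabla\psi(x)|\le C_1|x|,\qquad\|\nabla^2\psi(x)\|\le C_0|x|^{k+1}=C_0|x|^{\alpha-2}.
\]
For $R\ge R_0:=2B+2$ we have $\chi'(s(x_R))\ge R/2$. By convexity of $\chi$, and since $D_s=D_N\ge0$,
\begin{equation}\label{eq:Dpsi}
D_\psi(x,x_R)\ge\frac R2D_N(x,x_R)\ge\frac R2\big(|y|-R^{-k}-R^{-k-1}|t-R|\big).
\end{equation}

Now set $\phi_\lambda(t,y)=\rho^2\psi(t/\rho,\lambda y/\rho)$. It vanishes for $|x|\le\rho/\lambda$, and $\rho/\lambda\ge\lambda$ because $\alpha\le4$. Its Hessian has norm at most $\lambda^2C_0(\lambda|x|/\rho)^{\alpha-2}=|x|^{\alpha-2}$. This proves (i). Property (ii) follows from the symmetry $y\mapsto-y$ and the gradient bound for $\psi$. Property (iii) is \eqref{eq:Dpsi} after rescaling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}(b)}
Let $n=d-2$ and write $x=(x_1,t,y)\in\R\times\R\times\R^n$. Apply Lemma~\ref{lem:crease} with exponent $4$ and $\lambda=n^{1/4}$, so that $\rho^2=C_0n$. In \eqref{eq:form} take
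\[
\phi(x)=\tfrac12\phi_\lambda(t,y)+\tfrac1{24}|y|^4.
\]
Then $\|\nabla^2\phi(x)\|\le|x|^2\le1+|x|^{\alpha-2}$, so $\phi$ is admissible for every $\alpha\ge4$. We claim that for all $T$ and $h$,
\begin{equation}\label{eq:acc}
\amin^3\le C^d\max\{1,h^{-1}\}\,n^{-n/4}.
\end{equation}
Below, $V_n\le(C/\sqrt n)^n$ denotes the volume of the unit ball of $\R^n$.

If $h\ge1$, apply \eqref{eq:bregman} at $x_0=0$. This gives
\[
\amin^3\le\int e^{-f}\le C\int_{\R^n}e^{-|y|^4/24}\,dy=C\,V_n\,24^{n/4}\,\Gamma(1+n/4)\le C^dn^{-n/4}.
\]

If $h<1$, take $x_0=(0,R,0)$ with $R=R_0\rho/\sqrt h$. By (ii), $2h|\nabla f(x_0)|^2\le ChR^2\le Cn$. Bregman divergences are additive, and nonnegative for convex functions. So (iii) and $R\ge\rho$ give
\begin{align*}
D_f(x,x_0)&\ge\tfrac m2\big(x_1^2+(t-R)^2\big)+\tfrac14\lambda R|y|-\tfrac14\rho^2-\tfrac14\rho|t-R|\\
&\ge\tfrac14\big(x_1^2+(t-R)^2\big)+\tfrac14\lambda R|y|-\rho^2.
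\end{align*}
Since $\rho^2=C_0n$ and $R\ge\sqrt{n/h}$,
\[
\int e^{-D_f(x,x_0)}\,dx\le C^d\,n!\,V_n\Big(\frac4{\lambda R}\Big)^n\le C^d\,h^{n/2}\lambda^{-n}.
\]
Inserting this in \eqref{eq:bregman} gives $\amin^3\le C^dh^{-1}n^{-n/4}$, which proves \eqref{eq:acc}.

The first coordinate is $\mathcal N(0,1/m)$. By Lemma~\ref{lem:speed} and \eqref{eq:hold},
\[
\Gap(P_{T,h})^4\le\min\{1,128mh\}\,\amin^3\le C^dn^{-n/4}\le C^dd^{-d/4}.
\]
Taking fourth roots completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}}
Apply Lemma~\ref{lem:crease} with exponent $\alpha'=\min\{\alpha,4\}$ and $n=d-1$. In \eqref{eq:form} take
\[
\phi=\sum_{j\ge1}2^{-j}\phi_{4^j}.
\]
By (i), the sum is locally finite and admissible. By (ii), $\nabla f(x_R)$ is parallel to the $t$-axis and has norm at most $CR$. Fix $u=(u_1,u')\in\R\times\R^n$ with $u'\ne0$. For each $j$,
\[
f(x_R+u)-f(x_R)\ge-CR|u_1|+2^{-j}D_{\phi_{4^j}}(x_R+u,x_R).
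\]
As $\alpha'>3$, the negative term in (iii) is $o(R)$. Hence
\[
\liminf_{R\to\infty}\frac{f(x_R+u)-f(x_R)}R\ge-C|u_1|+2^{j-1}|u'|.
\]
Since $j$ is arbitrary, $f(x_R+u)-f(x_R)\to+\infty$ for almost every $u$.

Suppose that $|T(x)-x|\le b_0$ for all $x$. The function $\bar q(u)=\sup_{|b|\le b_0}\varphi_h(u-b)$ is integrable, and it bounds both $q(x,x+u)$ and $q(x+u,x)$. Therefore
\[
a(x)\le\int\min\{1,e^{f(x)-f(x+u)}\}\,\bar q(u)\,du.
\]
By dominated convergence, the right side is continuous in $x$ and tends to $0$ along $x=x_R$ as $R\to\infty$. So $\amin=0$, and \eqref{eq:hold} completes the proof.\qed

\section{Discussion}
On the thin tailed class of~\cite{KDP}, a rough estimate of the mode is worth as much as complete knowledge of the potential, when it comes to choosing a drift with a good worst-case spectral gap. For $\alpha\le3$ no drift is needed at all. For $3<\alpha<4$ the pull towards the mode makes the difference between a zero gap and the optimal polynomial one. From $\alpha=4$ on, no drift gives a polynomial gap.

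These are worst-case statements. The hard regions of our targets have very small mass, so the theorems give no lower bound on the time to reach a fixed accuracy from a start of bounded warmness. Nor do they conflict with the good performance reported in~\cite{KDP} on particular quartic potentials. We have not determined the exact power of $\log d$ for $\alpha<4$, or the constant in the exponent $\Theta(d\log d)$ for $\alpha\ge4$.

Theorem~\ref{thm:all} concerns Gaussian noise with a fixed isotropic covariance. A Metropolis--Hastings algorithm with a polynomial gap on the whole class for $\alpha\ge4$ must therefore change the noise. Position-dependent covariances and randomized step sizes~\cite{GLR,Qin} are two ways of doing so that the theorem does not cover.

\end{document}
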